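# Learning the Decisions of Large Committees Efficiently: A Quadratic Gap under the Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee of $r$ members, each with a linear ordering of $N$ alternatives, decides every pair by majority vote. Salant showed that $O(rN\log N)$ random examples suffice to learn its decisions approximately, and left open the problem of learning them in polynomial time. We assume the standard planted clique hypothesis, and let $r$ be a fixed power of $N$. We prove that a polynomial-time learner needs $\Omega(\min\{r^{2-\varepsilon}N,\,N^2\})$ examples on the worst distribution, for every $\varepsilon>0$. This holds although the examples contain no noise, the learner may output any relation, and it only has to beat guessing by a constant. Known methods learn from $O(r^2N\log^3N)$ examples, so the exponent is optimal. The proof constructs committees of $N^{1/2+\varepsilon}$ members whose decisions, on all but a vanishing fraction of the pairs, cannot be efficiently distinguished from coin tosses under the same hypothesis.

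## 1 Introduction

Consider an observer who watches a committee of $r$ members choose between pairs drawn from a set of $N$ alternatives. Each member votes according to a fixed linear ordering, and only the majority's choice is announced. The observer wants to predict the choices she has not seen. She may fail because her data do not determine these choices. She may also fail because the data determine them in a way that she cannot compute.

Salant [21, 22], following Kalai [13], studied the first obstacle in the PAC model. He proved that
$$O\big(N\cdot\min\{r^2\log r,\ r\log N\}\big)$$
random examples suffice. The two terms have different origins. The second comes from counting committees. The first uses only the fact that every decision is supported by a fraction $\frac12+\frac1{2r}$ of the members, so it also applies to equally decisive societies of any size. Neither argument gives an efficient procedure, and Salant asked for one, even for three members.

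This paper studies the second obstacle. For large committees, the counting bound is by far the smaller of the two. We show that the other bound is the one that governs an efficient observer. Our assumption is the *planted clique hypothesis*, which says that a clique of size $n^{1/2-\varepsilon}$ planted in a random graph on $n$ vertices cannot be detected in polynomial time.

**Theorem 1.** Assume the planted clique hypothesis. Fix $0<s<1$ and $\varepsilon>0$, and let $r$ be the least odd integer with $r\ge N^s$. Every polynomial-time PAC learner for $r$-member committees needs
$$\Omega\big(N\cdot\min\{r^{2-\varepsilon},\,N\}\big)$$
examples. This holds even if the learner may output any preference relation, and only has to reach an error bounded away from $\frac12$.

A matching upper bound follows quickly from an algorithm of Hazan, Kale and Shalev-Shwartz [10]. We record it for comparison.

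**Theorem 2.** For every odd $r$, and for fixed accuracy and confidence, $r$-member committees can be PAC-learned in polynomial time from $O(r^2N\log^3N)$ examples.

For instance, a committee of $N^{0.51}$ members can be learned from about $N^{1.51}$ examples. Under the hypothesis, an efficient learner needs $\Omega(N^2)$ examples, which is the order needed for learning an arbitrary relation.

Theorem 1 rests on a statement about what majority rule can produce. Every preference relation is induced by some committee (McGarvey [18]), and a random relation requires $\Theta(N/\log N)$ members (Stearns [23], Erdős and Moser [9]). Far fewer members suffice for choices that merely look random.

**Theorem 3.** Assume the planted clique hypothesis, and fix $\varepsilon>0$.

1. One can generate in polynomial time a committee of at most $N^{1/2+\varepsilon}$ members and a correct record of its choices, with some pairs omitted. No polynomial-time test distinguishes this record from a record of fair coin tosses in which each pair is omitted independently with probability $o(1)$.
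2. With $N^{9/10+\varepsilon}$ members no pair needs to be omitted. The committee's entire preference relation is then indistinguishable from a uniformly random one.

Gaps between statistical and computational sample sizes go back to Decatur, Goldreich and Ron [8], who constructed concept classes for the purpose; see also Blanc, Koch, Strassle and Tan [4]. Daniely, Linial and Shalev-Shwartz [7] obtained a gap for a natural class when the labels may be noisy, and we use their method of turning a learner into a test for randomness. Berthet and Rigollet [3] derived a statistical gap from planted clique. Awasthi, Charikar, Lai and Risteski [1] used planted subgraph problems to bound the regret of online prediction on pairs. In such reductions, a small planted structure sits in a sea of true noise. Here the committee must account for *every* example, so the noise has to be eliminated. Brandt and Frank [5] recently proved that recognizing the relations of $r$-member committees is NP-complete for every fixed $r\ge3$. That result does not constrain a learner who may output any relation.

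Our committees decide a pair by counting the random cliques that contain it. The difficulty is that many cliques are easy to detect even when one is not, because their effects on small subgraph counts add up (Brennan, Bresler and Nagaraj [6]; Kothari, Vempala, Wein and Xu [14]). An idea of Nagda and Raghavendra [19] shows that these counts are essentially all that an efficient test can see of one clique. We cancel them by a very sparse correction, based on Marton's sequential coupling [17].

The main new step is a process that reuses one small supply of noise to hide polynomially many cliques in succession. In the end the cliques outweigh the noise on almost every pair. Rounding then removes the noise, much as in Banerjee, Peikert and Rosen [2].

## 2 Preliminaries

We build committees on the alternatives $\{0,\dots,n-1\}$, and in Section 5 combine them into committees on $N$ alternatives. Let $Y$ be the set of pairs $e=(u,v)$ with $u<v$, and let $\ell=\lceil\log_2n\rceil$. The *margin* of a list of orderings on $(u,v)$ is the number that prefer $u$ minus the number that prefer $v$. A *committee* is a list of odd length, and it chooses $u$ when the margin is positive. Adding two opposite orderings changes no margin, so a committee can be enlarged to any greater odd size.

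**Definition 2.1** *A record is a vector $y\in\{+,-,*\}^Y$. A pair with $y_e=*$ is omitted. A committee agrees with $y$ if its margin has sign $y_e$ on every pair that is not omitted. In the $q$-random record, the entries are independent, and equal $*$ with probability $q$ and each sign with probability $(1-q)/2$.*

**Proposition 2.2** (Erdős and Moser [9]) *Let $A_1,B_1,\dots,A_j,B_j$ be disjoint sets of alternatives. There are two orderings that both prefer every element of $A_i$ to every element of $B_i$, for each $i$, and that disagree on all other pairs.*

**Proof.** Let $R$ contain the remaining alternatives. Take
$$A_1\succ B_1\succ\dots\succ A_j\succ B_j\succ R\qquad\text{and}\qquad R\succ A_j\succ B_j\succ\dots\succ A_1\succ B_1,$$
with opposite orders inside each set. □

A *test* is a randomized polynomial-time algorithm that accepts or rejects. Its *advantage* between two random inputs is the absolute difference between its acceptance probabilities. Two random objects indexed by $n$ are *$\eta(n)$-indistinguishable* if every test has advantage at most $\eta(n)$ for all sufficiently large $n$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

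All fixed exponents are taken to be rational, and $n$ is assumed large. Our algorithms may use biased coins and geometric variables. Simulating these by fair coins changes probabilities by negligible amounts.

We identify a graph with a vector $x\in\{-1,1\}^Y$, where $1$ denotes an edge. Let $\mathcal U$ be the uniform distribution. Let $\mathcal P_k$ be obtained from $\mathcal U$ by choosing $k$ vertices uniformly and making them a clique.

**Planted clique hypothesis.** *For every fixed $0<\kappa<1$ and $k=\lceil n^{(1-\kappa)/2}\rceil$, the advantage of every test between $\mathcal U$ and $\mathcal P_k$ tends to zero.*

The problem originates with Jerrum [12] and Kučera [15]. Hirahara and Shimizu [11] discuss equivalent forms of the hypothesis. We assume it throughout Sections 3 and 4.

For $F\subseteq Y$, let $V(F)$ be the set of endpoints of the pairs in $F$, let $v(F)=|V(F)|$, and let $\chi_F(x)=\prod_{e\in F}x_e$. The functions $\chi_F$ form an orthonormal basis under $\mathcal U$, and we write $f=\sum_F\hat f(F)\chi_F$. Norms refer to the uniform distribution. We use Bonami's inequality [20, Theorem 9.21]: if $g$ is a polynomial of degree at most $D$ in independent uniform signs, then
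$$\|g\|_j\le(j-1)^{D/2}\|g\|_2\qquad\text{for all } j\ge2. \tag{1}$$

## 3 Hiding many cliques

Draw many random sets of alternatives, and count for every pair the sets that contain it. We show that a small change in each count makes the counts look independent.

### 3.1 Definitions

Fix $0<a\le\frac1{10}$, $0<\zeta\le\frac1{100}$, and a positive integer $A$. Put $\kappa=2a+3\zeta$ and
$$k=\lceil n^{(1-\kappa)/2}\rceil,\qquad p=1/\lceil n^{\kappa/2}\rceil,\qquad \rho=pk/n,\qquad\lambda=\lceil n^{2a+2\zeta}\rceil .$$

A *random clique* $K$ is obtained by choosing $k$ vertices uniformly and keeping each of them independently with probability $p$. It contains $j$ given vertices with probability
$$\pi_j=p^j\,\frac{k(k-1)\cdots(k-j+1)}{n(n-1)\cdots(n-j+1)}\le\rho^j .$$
Write $\beta=\pi_2$, and note that $\rho^2/2\le\beta\le\rho^2$. We will use $M=\lfloor\lambda/\beta\rfloor$ random cliques, so that a pair lies in about $\lambda$ of them. These choices give
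$$\sqrt n\,\rho\lambda=\Theta(n^{-\zeta}),\qquad \lambda/\rho=\Theta(n^{1/2+4a+5\zeta}),\qquad M\le n^2. \tag{2}$$

Let $\mathcal P$ be obtained from $\mathcal U$ by planting one random clique. Let $\mathcal U_\beta$ be the distribution whose coordinates are independent signs with mean $\beta$. Thus each single pair has the same law under $\mathcal P$ and $\mathcal U_\beta$.

Finally, fix an integer $t\ge4(A+4)/\kappa$, so that $p^{t/2}\le n^{-A-4}$, and define
$$L(x)=\sum_{F:\ v(F)\le t}\pi_{v(F)}\,\chi_F(x).$$
Since $\mathbb E_{\mathcal P}\chi_F=\pi_{v(F)}$, this is the density of $\mathcal P$ with the terms on more than $t$ vertices deleted. It has $O(n^t)$ terms and degree at most $D=\binom t2$.

### 3.2 One clique

The first proposition says that $L$ accounts for everything a test can see of the clique, up to a very small error.

**Proposition 3.1** *Let $f(x)$ be the probability that a given test accepts $x$. For all sufficiently large $n$,*
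$$\big|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal U}[Lf]\big|\le n^{-A-4}.$$

The argument follows Nagda and Raghavendra [19], and Appendix A gives a full proof. Note that $t$ does not depend on the test. We can therefore cancel $L$ once, for all tests.

**Proposition 3.2** *There is a randomized polynomial-time map $\Phi$ from graphs to graphs with the following properties.*

1. *The map draws independent uniform numbers $\xi_e\in[0,1]$. Whatever its input, it changes the pair $e$ only if $\xi_e\le\beta/\lambda$.*
2. *If $x\sim\mathcal P$, then $\Phi(x)$ is $2n^{-A-4}$-indistinguishable from $\mathcal U_\beta$.*

**Proof.** The idea is to read the pairs in order. According to $L$, each pair has a conditional mean very close to $\beta$, and a rare change makes this mean exactly $\beta$.

Order $Y$, and let $L_e$ be the sum of the terms of $L$ that involve only pairs up to $e$. Then $L_0=1$ and
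$$L_e=L_{e-1}+x_eG_e,\qquad G_e=\sum_{\substack{F:\ \max F=e\\ v(F)\le t}}\pi_{v(F)}\chi_{F\setminus\{e\}} .$$
Both $L_{e-1}$ and $G_e$ depend only on pairs before $e$, and the constant term of $G_e$ is $\beta$.

At most $2^Dn^j$ sets $F$ have $v(F)=j\le t$, and at most $2^Dn^{j-2}$ of them contain $e$. Hence
$$\|L_e-1\|_2^2\le2^D\sum_{j=2}^tn^j\rho^{2j}=O(n\rho^2),\qquad \|G_e/\beta-1\|_2^2\le\frac{2^D}{\beta^2}\sum_{j=3}^tn^{j-2}\rho^{2j}=O(n\rho^2).$$
By (2), both norms are $O(n^{-\zeta}/\lambda)$. Call $x$ *good* if, for every $e$, both $L_e(x)$ and $G_e(x)/\beta$ lie within $1/(10\lambda)$ of $1$. By (1) and Markov's inequality, a uniform graph is bad with probability $O(n^{2-\zeta j})$ for every fixed $j$. This probability is therefore negligible.

Set $b_e=G_e/L_{e-1}$ if this ratio is defined and lies within $\beta/(2\lambda)$ of $\beta$. Otherwise set $b_e=\beta$. Since $b_e$ depends only on earlier pairs,
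$$Q(x)=\prod_e(1+x_eb_e)$$
is a probability density with respect to $\mathcal U$. Under $Q$, the conditional mean of $x_e$ given the earlier pairs is $b_e$.

On a good graph, $1+x_eb_e=L_e/L_{e-1}$ for all $e$, so $Q=L$. Both functions have mean $1$, so they also have the same integral over the bad graphs. It follows that
$$\|Q-L\|_1\le2\,\mathbb E_{\mathcal U}\big[|L|\mathbf 1_{\rm bad}\big]\le2\|L\|_2\sqrt{\mathcal U({\rm bad})}, \tag{3}$$
which is negligible.

The map $\Phi$ computes all the numbers $b_e$ from its input $x$. It reverses $x_e$ in the following two cases:

- $b_e>\beta$, $x_e=1$, and $\xi_e\le(b_e-\beta)/(1+b_e)$;
- $b_e<\beta$, $x_e=-1$, and $\xi_e\le(\beta-b_e)/(1-b_e)$.

Both thresholds are at most $\beta/\lambda$, which proves part 1.

Suppose that $x$ has density $Q$. Given all earlier inputs and coins, the output at $e$ equals $1$ with probability exactly $(1+\beta)/2$. Thus $\Phi(x)$ has distribution $\mathcal U_\beta$. For part 2, apply Proposition 3.1 to the composition of $\Phi$ with a given test, and use (3) to replace $L$ by $Q$. □

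### 3.3 Many cliques

A *geometric* variable takes the value $w\in\{0,1,2,\dots\}$ with probability $2^{-w-1}$. Conditioned on being positive, it is distributed as one plus a geometric variable. Consequently, adding one to geometric noise on the pairs of a clique amounts to planting that clique.

Every pair $e$ has a *reserve* of $W_e$ tokens and a *tally* of $Z_e$ tokens. Initially the reserves are independent geometric variables and the tallies are zero. We perform $M$ rounds, each consisting of three steps.

1. **Deposit.** Draw a new random clique, and add one token to the reserve of every pair inside it.
2. **Correct.** Let $x$ be the graph of pairs with a positive reserve, and compute $x'=\Phi(x)$. Wherever $x'_e\ne x_e$, reset the reserve: to $0$ if $x'_e=-1$, and to one plus a new geometric variable if $x'_e=1$.
3. **Withdraw.** Independently for every pair with a positive reserve, move one token from the reserve to the tally with probability $\mu=2\beta/(1+\beta)$.

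Let $K_1,\dots,K_M$ be the cliques drawn, and let $C_e$ be the number of them that contain the pair $e$.

**Proposition 3.3** *The final vector of tallies $Z$ is $n^{-A-1}$-indistinguishable from a vector of independent ${\rm Bin}(M,\beta)$ variables.*

**Proof.** The *lift* of a graph $x$ is a vector with independent entries, equal to $0$ where $x_e=-1$ and to one plus a geometric variable where $x_e=1$.

Suppose that a round starts with independent geometric reserves. After the deposit, $x$ has distribution $\mathcal P$, and given $x$ the reserves are distributed as its lift. The map $\Phi$ looks only at $x$ and its own coins. Hence, after the correction and given $x'$, the reserves are distributed as the lift of $x'$.

Suppose instead that we withdraw from the lift of a graph $x'\sim\mathcal U_\beta$. The pairs are then independent. Before the withdrawal, a reserve equals $0$ with probability $(1-\beta)/2$, and equals $w\ge1$ with probability $(1+\beta)2^{-w-1}$. Therefore, for every $w\ge0$,
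$$\Pr[\text{a token moves and } w\text{ remain}]=\beta\,2^{-w-1},$$
$$\Pr[\text{no token moves and } w\text{ remain}]=(1-\beta)\,2^{-w-1}.$$
So the reserves are geometric again, and the tallies receive independent Bernoulli$(\beta)$ increments that are independent of the reserves.

We finish with a hybrid argument. For $0\le j\le M$, start with geometric reserves and ${\rm Bin}(j,\beta)$ tallies, all independent, and perform $M-j$ rounds. Let $H_j$ be the resulting vector of tallies. We have to compare $H_0$ with $H_M$.

Given a test for tallies, define a test for a graph $x'$ as follows. Choose $j\in\{0,\dots,M-1\}$ uniformly, draw ${\rm Bin}(j,\beta)$ tallies, and take the lift of $x'$ as the reserves. Perform one withdrawal and $M-j-1$ further rounds, and apply the given test.

If $x'=\Phi(x)$ with $x\sim\mathcal P$, this produces $H_j$. If $x'\sim\mathcal U_\beta$, it produces $H_{j+1}$. The new test thus has $1/M$ times the advantage of the given one. By Proposition 3.2 and (2), the latter advantage is at most $2Mn^{-A-4}\le n^{-A-1}$. □

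The next proposition does not use the planted clique hypothesis.

**Proposition 3.4** *Except with negligible probability, $|Z_e-C_e|\le3\ell^3$ for every pair $e$.*

**Proof.** Fix $e$, and let $\varphi_j$ be the expectation of $(3/2)^{W_e}$ after $j$ rounds. Then $\varphi_0=2$. We follow this expectation through a round.

The deposit multiplies it by $1+\beta/2$. A reset requires $\xi_e\le\beta/\lambda$, and $\mathbb E(3/2)^{1+G}=3$ for a geometric variable $G$. So the correction adds at most $3\beta$. The withdrawal turns a value $z=(3/2)^{W_e}$ into one with expectation at most $(1-\mu/3)z+\mu/3$. Since $\beta$ is small,
$$\varphi_{j+1}\le(1-\mu/3)\big((1+\beta/2)\varphi_j+3\beta\big)+\mu/3\le(1-\beta/7)\varphi_j+4\beta .$$
Hence $\varphi_j\le28$ for all $j$.

By Markov's inequality and a union bound, all reserves are at most $\ell^2$ at the start and end of every round, except with negligible probability. In that case a reset changes a reserve by at most $\ell^2+1$.

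The number of resets at $e$ is at most the number of rounds with $\xi_e\le\beta/\lambda$. This is a binomial variable with mean at most $1$. It reaches $\ell$ with probability at most $1/\ell!$, which is negligible.

Counting tokens gives
$$Z_e-C_e=(\text{initial reserve})-(\text{final reserve})+(\text{net change from resets}).$$
Outside the exceptional events, the right side is at most $\ell^2+\ell(\ell^2+1)\le3\ell^3$ in absolute value. □

## 4 Committees whose choices look random

### 4.1 The construction

There are more than $n$ cliques, but two members can represent many of them at once.

**Proposition 4.1** *Let $\theta=\lceil M\beta\rceil$. Except with negligible probability, one can construct from $K_1,\dots,K_M$, in polynomial time, a committee of at most $n^{1/2+4a+6\zeta}$ members whose margin on every pair $e$ is $2(C_e-\theta)+1$.*

**Proof.** Divide the cliques into $O(M\rho)$ batches of at most $1/\rho$ cliques each. The number of cliques in a batch that contain a given alternative is binomial with mean at most $1$. Except with negligible probability, all these numbers are at most $\ell$. Within each batch, every alternative numbers the cliques that contain it.

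Write the alternatives as binary strings of length $\ell$. Fix a batch and three numbers $i,i',h\in\{1,\dots,\ell\}$. For each clique $K$ of the batch and each string $w$ of length $h-1$, put
$$A_{K,w}=\{u:\ u\text{ begins with }w0,\text{ and }K\text{ is the }i\text{-th clique of }u\},$$
$$B_{K,w}=\{v:\ v\text{ begins with }w1,\text{ and }K\text{ is the }i'\text{-th clique of }v\}.$$
All these sets are disjoint. Proposition 2.2 gives two members with margin $2$ on the pairs in the products $A_{K,w}\times B_{K,w}$, and margin $0$ elsewhere.

Take these two members for every batch and every $i,i',h$. A clique $K$ and a pair $u<v$ inside it are counted exactly once. Indeed, they determine the batch and the numbers $i,i'$, and $h$ must be the first position at which $u$ and $v$ differ. The total margin is therefore $2C_e$.

Add $2\theta-1$ members who always prefer the larger alternative. The margins are now as required. The number of members is odd, and it is $O(\ell^3M\rho+\lambda)=O(\ell^3\lambda/\rho)$. Now use (2). □

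The following proposition gives part 1 of Theorem 3, since $a$ and $\zeta$ may be arbitrarily small.

**Proposition 4.2** *Let $q=1/\lceil n^a\rceil$. A randomized polynomial-time procedure outputs a committee of at most $n^{1/2+4a+6\zeta}$ members and a record $y$ such that:*

1. *the committee agrees with $y$;*
2. *its margin on every omitted pair is $O(n^\zeta)$ in absolute value;*
3. *$y$ is $n^{-A}$-indistinguishable from the $q$-random record.*

**Proof.** Run the process of Section 3.3, and form the committee of Proposition 4.1. Let $B\sim{\rm Bin}(M,\beta)$. For each pair with tally $Z_e=z$, draw $U_e$ uniformly from the interval $[\Pr(B<z),\Pr(B\le z)]$. Set
$$y_e=\begin{cases}+&\text{if }U_e>(1+q)/2,\\-&\text{if }U_e<(1-q)/2,\\ *&\text{otherwise.}\end{cases}$$
If the tallies were independent copies of $B$, the numbers $U_e$ would be independent and uniform on $[0,1]$, and $y$ would be the $q$-random record. By Proposition 3.3, $y$ is $n^{-A-1}$-indistinguishable from that record.

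Let $\sigma^2=M\beta(1-\beta)=\Theta(\lambda)$, and let $\mathcal N$ be the standard normal distribution function. The Berry–Esseen theorem gives, uniformly in the value of $Z_e$,
$$U_e=\mathcal N\big((Z_e-M\beta)/\sigma\big)+O(1/\sigma).$$
Here $q\to0$ and $q\sigma=\Theta(n^\zeta)\to\infty$. Hence there are constants $c_1,c_2>0$ such that

- $y_e=+$ implies $Z_e-M\beta\ge c_1n^\zeta$;
- $y_e=-$ implies $Z_e-M\beta\le-c_1n^\zeta$;
- $y_e=*$ implies $|Z_e-M\beta|\le c_2n^\zeta$.

By Propositions 3.4 and 4.1, the margin on $e$ is $2(Z_e-M\beta)+O(\ell^3)$. Since $\ell^3=o(n^\zeta)$, parts 1 and 2 follow.

The procedure can detect the exceptional events of those two propositions. If one occurs, it outputs a one-member committee with its complete record. Then parts 1 and 2 always hold. The distribution of $y$ changes negligibly, which gives part 3. □

Part 2 of Theorem 3 is obtained by adding members who settle the omitted pairs.

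**Proposition 4.3** *For every $\varepsilon>0$ and every $A$, one can generate in polynomial time a committee of at most $n^{9/10+\varepsilon}$ members whose complete record is $n^{-A}$-indistinguishable from the $0$-random record.*

**Proof.** Apply Proposition 4.2 with $a=\frac1{10}$, with $7\zeta<\varepsilon$, and with $A+1$ in place of $A$. Replace each $*$ by a fair random sign. The completed record is $n^{-A-1}$-indistinguishable from the $0$-random record.

In the $q$-random record, every alternative lies in at most $2qn$ omitted pairs, except with negligible probability. A test can check this property. It therefore holds for our record with probability at least $1-2n^{-A-1}$. If it fails, output a one-member committee.

Otherwise, greedy coloring divides the omitted pairs into at most $4qn$ matchings. For each matching, Proposition 2.2 gives two members who support the new signs on that matching and cancel on all other pairs. Add $O(n^\zeta)$ copies of these two members, enough to outweigh the old margins.

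The resulting committee agrees with the completed record. It has $O(n^{9/10+\zeta})$ additional members, and the advantage of any test is at most $3n^{-A-1}\le n^{-A}$. □

### 4.2 Two algorithmic implications

Salant showed that, in the worst case, an observer cannot be certain of a committee's last decision after seeing all the others. For large committees, an efficient observer cannot even guess it.

**Corollary 4.4** *Assume the planted clique hypothesis, and generate a committee of at most $n^{9/10+\varepsilon}$ members as in Proposition 4.3. A polynomial-time observer who sees all its choices, except on one uniformly random pair, predicts that choice with probability at most $\frac12+n^{-A}$.*

**Proof.** Hiding a random pair and checking the prediction is a test. It accepts the $0$-random record with probability $\frac12$. □

The second implication concerns the smallest committee that explains given data.

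**Corollary 4.5** *Assume the planted clique hypothesis, and fix $\varepsilon>0$. No polynomial-time algorithm approximates the size of the smallest committee that agrees with a given record within a factor $n^{1/2-\varepsilon}$. For complete records, the same holds with the factor $n^{1/10-\varepsilon}$.*

**Proof.** For $q\le\frac12$, a fixed committee agrees with the $q$-random record with probability at most $(3/4)^{\binom n2}$. There are $(n!)^r$ committees of size $r$. So, with probability $1-o(1)$, the random record requires $\Omega(n/\log n)$ members. An approximation algorithm would distinguish it from the records of Theorem 3, applied with $\varepsilon/2$. □

## 5 Efficient PAC-learnability of large committees

### 5.1 Definitions

We now have $N$ alternatives and committees of $r=r(N)$ members. An *example* is a pair drawn from a distribution $\mathcal D$, together with the committee's choice from it. The *error* of a preference relation is the $\mathcal D$-probability that it differs from the committee. Our lower bound applies to the following modest notion of learning.

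**Definition 5.1** *Fix $0<\gamma<\frac12$ and $\delta>0$. An efficient weak learner is a randomized algorithm that runs in time polynomial in $N$. It computes a sample size $m(N)$, receives that many independent examples, and outputs a preference relation. For every $r$-member committee and every $\mathcal D$, its error must be at most $\frac12-\gamma$ with probability at least $\delta$.*

*A learner with questions may replace any of its examples by the committee's choice from a pair that it selects adaptively.*

### 5.2 The lower bound

The next theorem contains Theorem 1. It also shows that a smaller polynomial gap remains when questions are allowed.

**Theorem 5.2** *Assume the planted clique hypothesis. Fix $0<s<1$ and $\varepsilon>0$, and let $r$ be the least odd integer with $r\ge N^s$.*

1. *Every efficient weak learner has $m(N)=\Omega(N\min\{r^{2-\varepsilon},N\})$.*
2. *Every efficient weak learner with questions has $m(N)=\Omega(N\min\{r^{10/9-\varepsilon},N\})$.*

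**Proof.** The idea is to divide the alternatives into blocks that are small enough for $r$ members to imitate coin tosses on each of them.

For part 1, choose $c>\frac12$ with $1/c>2-\varepsilon$. For part 2, choose $c>\frac9{10}$ with $1/c>\frac{10}9-\varepsilon$. Put
$$n=n(N)=\min\{N,\lfloor r^{1/c}\rfloor\},\qquad J=\lfloor N/n\rfloor,\qquad H=J\binom n2\ge\frac{N(n-1)}4 .$$
There is an integer $A$ such that $N\le n^{A-1}$ for all large $N$.

With this $A$, take the generator of Proposition 4.2 for part 1, and that of Proposition 4.3 for part 2. Choose its parameters so that it uses at most $n^c\le r$ members, and enlarge its committees to exactly $r$ members. Its records are $n^{-A}$-indistinguishable from $q$-random records, where $q=o(1)$ in part 1 and $q=0$ in part 2.

It suffices to prove that $m(N)>\gamma H/2$ for all large $N$. Suppose that this fails for infinitely many $N$.

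For such an $N$, divide the alternatives into $J$ blocks of size $n$, and treat any remaining alternatives as blocks of size one. Given one record for each of the $J$ blocks, let $E$ be the set of pairs in these records that are not omitted. Run the learner on uniform examples from $E$, labeled by the records. In part 2, answer a question within a block from its record, and a question across blocks in favor of the earlier block. Accept if $E$ is nonempty and the output errs on at most a fraction $\frac12-\gamma$ of $E$.

Suppose first that the records come from $J$ independent runs of the generator. Form a committee whose $i$-th member ranks the blocks in order, and follows within each block the $i$-th member of that block's committee. This committee has $r$ members and agrees with every example and answer. Also, $E$ is nonempty with probability $1-o(1)$, by indistinguishability. We therefore accept with probability at least $\delta-o(1)$.

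Suppose next that the records are independent and $q$-random. With probability $1-o(1)$ we have $|E|\ge H/2$, so the learner sees at most $\gamma|E|$ of the labels. Given $E$ and everything the learner has seen, the other labels are independent and fair. By Hoeffding's inequality, its error is at least
$$\frac{1-\gamma}2-\frac\gamma4>\frac12-\gamma$$
with probability $1-o(1)$. We therefore accept with probability $o(1)$.

Finally, we turn this into a test for one record on $n$ alternatives. The test searches for an $N\le n^{A-1}$ with $n(N)=n$ and $m(N)\le\gamma H/2$, and rejects if there is none. It places its input in one of the $J$ blocks, chosen uniformly. It fills the earlier blocks with $q$-random records and the later blocks with generated records, and proceeds as above.

The differences in acceptance probability telescope over the choice of the block. For infinitely many $n$, the advantage is thus at least $(\delta-o(1))/J>n^{-A}$. This is a contradiction. □

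**Remark.** The proof is unchanged if the learner is told $\mathcal D$. For $s>\frac12$, part 1 can use a single block, and $\mathcal D$ is then uniform on a fraction $1-o(1)$ of all pairs, with high probability. For $s>\frac9{10}$, part 2 can use a single block, and $\mathcal D$ is exactly uniform.

### 5.3 The upper bound

We use two published results.

Hazan, Kale and Shalev-Shwartz [10, Section 2.3] give a polynomial-time online algorithm for the following task. Given a horizon $T$, it receives $T$ pairs one at a time. For each pair it announces a number in $[0,1]$, is told the outcome in $\{0,1\}$, and loses the absolute difference. Its total loss exceeds the number of errors of the best linear ordering by $O(\sqrt{TN\log^3N})$.

Littlestone [16] converts an efficient online learner that makes at most $T$ mistakes into an efficient PAC learner. For fixed accuracy and confidence, the latter uses $O(T)$ examples.

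**Proof of Theorem 2.** Predict by rounding the announcement of the online algorithm, and advance that algorithm only when the prediction is wrong. Suppose that $T$ mistakes occur. On these rounds the algorithm loses at least $T/2$.

Every decision has the support of at least $(r+1)/2$ members. Hence some member's ordering errs on at most $(\frac12-\frac1{2r})T$ of the same rounds. It follows that
$$\frac T{2r}=O\Big(\sqrt{TN\log^3N}\Big).$$
This is impossible when $T$ is a sufficiently large multiple of $r^2N\log^3N$. With that horizon there are fewer than $T$ mistakes, and Littlestone's conversion applies. □

### 5.4 Economic interpretations

The proof of Theorem 2 uses only the support that each decision receives. It applies equally to a society of any size in which every decision is backed by a fraction $\frac12+\frac1{2r}$ of the voters. To an observer with unlimited computing power, the further information that there are only $r$ voters is valuable, since it guarantees learning from $O(rN\log N)$ examples. Under the conditions of Theorem 1, this information is worth almost nothing to an efficient observer in the worst case.

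The results can also be read in terms of one decision-maker who weighs $r$ criteria by majority. With $N^{1/2+\varepsilon}$ criteria and small $\varepsilon$, this theory is very restrictive, since almost no record is consistent with it. Yet, under the planted clique hypothesis, its restrictions cannot be checked efficiently. Any polynomial-time test that accepts every consistent record also accepts, with probability $1-o(1)$, the nearly complete record of an agent who tosses coins.

## 6 Concluding remarks

We have studied how many examples are needed to learn a committee of about $N^s$ members, for fixed $0<s<1$. Without a limit on computation, $O(N^{1+s}\log N)$ examples suffice. In polynomial time, and under the planted clique hypothesis, the optimal exponent of $N$ is $\min\{1+2s,\,2\}$. Some hardness assumption is unavoidable. If ${\rm P}={\rm NP}$, a committee that agrees with the sample can be found efficiently, and the gap disappears.

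Our lower bounds require $r$ to grow as a power of $N$. They do not say whether the logarithmic factors in Theorem 2 are necessary for a committee of fixed size.

A second question concerns the omitted pairs. They are the pairs on which the vote is close, so that the leftover noise could affect the outcome. Settling them raises the size of our committees from $N^{1/2+\varepsilon}$ to $N^{9/10+\varepsilon}$. We do not know the smallest committee whose entire preference relation can look random. For the same reason, we do not know whether an efficient observer who sets the agenda can do substantially better than one who only watches.

## Appendix

### A Proof of Proposition 3.1

The idea is to extract from $f$ a function $g$ that is almost always tiny under $\mathcal U$. If the proposition fails, then $g$ is much larger with constant probability under $\mathcal P_k$.

Both $\mathcal P$ and $L$ are invariant under relabeling the vertices. By relabeling the input at random, we may assume that $f$ is invariant as well. Put
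$$\Delta=\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal U}[Lf],\qquad\tau=p^{t/2}\le n^{-A-4},$$
and suppose that $|\Delta|>\tau$ for infinitely many $n$.

**Step 1: Define $g$.** Let $R$ contain each vertex independently with probability $p$. Let $f_R(x)$ be the expectation of $f$ when the pairs inside $R$ are taken from $x$ and all other pairs are uniform. Put $Tf=\mathbb E_Rf_R$. This operator satisfies
$$T\chi_F=p^{v(F)}\chi_F,\qquad \mathbb E_{\mathcal P_k}[Th]=\mathbb E_{\mathcal P}h\quad\text{for every function }h.$$
Define
$$f^{\le}=\sum_{v(F)\le t}\hat f(F)\chi_F,\qquad g=Tf-Tf^{\le}.$$
Since $\mathbb E_{\mathcal P}f^{\le}=\mathbb E_{\mathcal U}[Lf]$, we have $\mathbb E_{\mathcal P_k}g=\Delta$.

For every $x$, the value $g(x)$ can be estimated within $\tau/20$ in polynomial time, with negligible failure probability. Indeed, $Tf(x)$ and each of the $O(n^t)$ coefficients of $f^{\le}$ are expectations of bounded variables that we can sample. Each can therefore be estimated to any inverse-polynomial accuracy.

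**Step 2: Bound $g$ under $\mathcal U$.** By Parseval's identity, $\|g\|_2\le p^{t+1}$. Hence
$$\Pr_{\mathcal U}\big[|g|\ge\tau/8\big]\le64\,p^{t+2}=o(1). \tag{4}$$

**Step 3: Bound $g$ under $\mathcal P_k$.** Condition on the planted set $S$. For a function $h$, let $h^S$ be its restriction obtained by setting all pairs inside $S$ to $1$. The remaining pairs are independent and uniform. By invariance, $g^S$ has mean $\Delta$.

Write $g^S=g_1+g_2$, where $g_1$ consists of the Fourier terms with $v(F)\le t$. Then $g_1$ has mean $\Delta$ and degree at most $D$. Restricting a term cannot increase its number of vertices, so $(Tf^{\le})^S$ contributes nothing to $g_2$.

The function $f_R^S$ takes values in $[0,1]$ and depends only on pairs inside $R$. By the Cauchy–Schwarz inequality,
$$\widehat{(Tf)^S}(F)^2=\Big(\mathbb E_R\big[\mathbf 1_{V(F)\subseteq R}\ \widehat{f_R^S}(F)\big]\Big)^2\le p^{v(F)}\ \mathbb E_R\big[\widehat{f_R^S}(F)^2\big].$$
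Summing over the sets with $v(F)>t$ gives $\|g_2\|_2^2\le p^{t+1}$. Thus $|g_2|>\tau/4$ with probability at most $16p$.

By (1), $\mathbb Eg_1^4\le9^D(\mathbb Eg_1^2)^2$. Also $\mathbb Eg_1^2\ge\Delta^2$. When $|\Delta|>\tau$, the Paley–Zygmund inequality therefore gives
$$\Pr\big[|g_1|\ge\tau/2\big]\ge\Pr\big[g_1^2\ge\tfrac14\mathbb Eg_1^2\big]\ge\tfrac9{16}\,9^{-D}.$$
Consequently, for infinitely many $n$,
$$\Pr_{\mathcal P_k}\big[|g|\ge\tau/4\big]\ge\tfrac9{16}\,9^{-D}-16p. \tag{5}$$

**Step 4: Detect the clique.** Estimate $g(x)$ as in Step 1, and accept if the estimate is at least $\tau/5$ in absolute value. By (4) and (5), this test has advantage at least $\frac9{16}9^{-D}-o(1)$ between $\mathcal U$ and $\mathcal P_k$ for infinitely many $n$. Since $D$ is a constant, this contradicts the planted clique hypothesis. □
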